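\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}{\widehat d}

\title{\bf Bandit Regret Scaling with the Loss Profile:\\ Optimal First-Order, Second-Order and Sparse Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a factor $\sqrt{\log K}$ belongs in the regret of nonstochastic $K$-armed bandits on easy data. We give a simple algorithm with regret $30\sqrt{KL^*}+6K$, where $L^*$ is the loss of the best arm. This is optimal up to a universal constant for all $K$ and $L^*$. Given rough estimates of the losses or an anchor point, a second version has regret of order $\sum_k\sqrt{V_{(k)}/k}$ plus lower-order terms, where $V_{(k)}$ is the $k$-th largest total squared deviation of an arm. We prove a matching lower bound against nonoblivious adversaries for every such profile. Finally, we determine the minimax regret of $s$-sparse bandits at large horizons. For losses it is $\Theta(\sqrt{sT})$. For gains it is $\Theta(\sqrt{sT})$ against oblivious adversaries, but $\Theta(\sqrt{sT\log(K/s)})$ against nonoblivious ones.
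\end{abstract}

\section{Introduction}

Much work on nonstochastic bandits aims to replace the worst-case regret $\sqrt{KT}$ by a quantity that is small on easy data. Three of the best-known results have leading terms
\[
\sqrt{KL^*\log K}\,,\qquad \sqrt{(\log K)\textstyle\sum_t\|\ell_t\|^2}\,,\qquad \sqrt{sT\log(K/s)}\,.
\]
They apply, respectively, when the best arm has small loss $L^*$ \cite{AAGO}, when the loss vectors have small Euclidean norm \cite{CS,BCL}, and when at most $s$ losses per round are nonzero \cite{KP}. The implicitly normalized forecaster (INF) of Audibert and Bubeck \cite{AB} removed the logarithm from the worst-case bound. To our knowledge, in none of these three bounds has it been removed or shown to be necessary.

The work of Cesa-Bianchi and Shamir \cite{CS} on the effective loss range suggests how to approach this question. Their learner subtracts side information from the losses, in the form of rough estimates or an ``anchor point'', and applies the Euclidean bound of Exp3 to what is left. Their lower bound lets each arm have its own range, and contains no logarithm. This leads us to consider the whole \emph{profile} $V=(V_1,\dots,V_K)$, where $V_i$ is the total squared deviation of arm $i$ from the side information. We show that the relevant function of the profile is
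\begin{equation}\label{eq:lambda}
\Lambda(V)=\sum_{k=1}^K\sqrt{\frac{V_{(k)}}{k}}\,,\qquad\text{where } V_{(1)}\ge\dots\ge V_{(K)}\text{ are the sorted entries of }V.
\end{equation}
Up to lower-order terms, a single algorithm attains regret $O(\Lambda(V))$ without knowing $V$, and for every profile a nonoblivious adversary can force regret $\Omega(\Lambda(V))$. We always have
\[
\sqrt{\textstyle\sum_iV_i}\;\le\;\Lambda(V)\;\le\;\sqrt{(1+\log K)\textstyle\sum_iV_i}\,.
\]
The logarithm disappears for flat profiles, and appears in full when $V_{(k)}\propto 1/k$.

The small-loss problem is essentially the flat case, because an arm stops mattering once its loss exceeds $L^*$. This gives regret $O(\sqrt{KL^*}+K)$, which is the minimax first-order rate. It also shows that the minimax regret for sparse losses is $\Theta(\sqrt{sT})$.

Sparse \emph{gains} correspond to an anchor at the maximal loss, as in a recommender system where each visitor would buy at most $s$ products. Here the profile $1/k$ can occur, and the regret against nonoblivious adversaries is $\Theta(\sqrt{sT\log(K/s)})$. By a different method, we show that against oblivious adversaries it is $\Theta(\sqrt{sT})$ for large $T$. These results determine the dependence on $K$ in the sparse bandit problems of Kwon and Perchet \cite{KP}. We also address the question on graph-smooth losses left open in the erratum of \cite{CS}.

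Sec.~\ref{sec:setting} fixes the notation. Sec.~\ref{sec:profile} presents the algorithm, its guarantees and the lower bound. Sec.~\ref{sec:sparse} treats sparse and smooth losses. The theorems are proved in the appendices.

\section{Setting and notation}\label{sec:setting}

There are $K\ge2$ arms and $T$ rounds. In round $t$ the adversary selects losses $\ell_t\in[0,1]^K$, estimates $m_t\in\mathbb R^K$ and an anchor $a_t\in\mathbb R$. The learner sees $m_t$, draws an arm $I_t$, and then sees $\ell_t(I_t)$ and $a_t$. Define the \emph{residuals} and the profile by
\[
d_t(i)=\ell_t(i)-m_t(i)-a_t\,,\qquad V_i=\sum_{t=1}^Td_t(i)^2\,.
\]
We assume $|d_t(i)|\le1$. The usual bandit problem is the case $m_t=0$, $a_t=0$.

An \emph{oblivious} adversary fixes all its choices in advance. A \emph{nonoblivious} one may randomize, and may use $I_1,\dots,I_{t-1}$ in round $t$. The regret against arm $i$ and the regret are
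\[
R_i=\E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(i)\big)\,,\qquad R=\max_iR_i\,.
\]
Upper bounds hold against nonoblivious adversaries unless stated otherwise. If $I_t$ is drawn from $p_t$, we let $\hd_t(i)=d_t(i)\one_{I_t=i}/p_t(i)$, which is read as $0$ when $p_t(i)=0$. Logarithms are natural. The letters $c,C$ denote positive universal constants, whose values may change. We have not tried to optimize constants.

\section{Small losses and loss profiles}\label{sec:profile}

Our algorithm stores four numbers for each arm: a \emph{gap} $x_i$, a \emph{record} $y_i\le x_i$, a \emph{scale} $v_i$ and a \emph{budget} $b_i$. For a parameter $\beta\in\{0,4\}$, the arm's weight is
\begin{equation}\label{eq:weight}
\frac{v_i}{x_i^2}\cdot\frac{y_i}{x_i}+\frac{\beta}{x_i}\,.
\end{equation}
The state changes through two operations.
\begin{itemize}
\item To \emph{move} arm $i$ by $z$, set $x_i\leftarrow x_i+z$ and then $y_i\leftarrow\min\{y_i,x_i\}$.
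\item To give arm $i$ a \emph{grant} $(v,r)$, set $v_i\leftarrow v$, $b_i\leftarrow v$, $x_i\leftarrow x_i+r$ and then $y_i\leftarrow x_i$.
\end{itemize}
Each arm starts with gap $0$ and immediately receives a grant. Round $t$ has three steps.
\begin{enumerate}
\item Move each arm $i$ by $m_t(i)-\theta_t$, where $\theta_t$ is chosen so that the new gaps are positive and the new weights sum to $1$. Let $p_t$ be the vector of new weights.
\item Draw $I_t\sim p_t$ and move arm $I_t$ by $\hd_t(I_t)$.
\item Subtract $6\,d_t(I_t)\hd_t(I_t)$ from $b_{I_t}$. If the result is negative, the arm's grant is \emph{exhausted}.
\end{enumerate}
The sum of the new weights in step 1 increases continuously from $0$ to $\infty$ as a function of $\theta_t$. Hence $\theta_t$ exists and can be found by a one-dimensional search.

With $\beta=0$ and without the factor $y_i/x_i$, the weights are those of INF. In the analysis of INF, a residual $d$ on arm $i$ costs about $d^2/x_i$. This is large when the arm is leading, and the adversary can make the arms lead in turn. The factor $y_i/x_i$ makes a weight fall faster than it rose. The learner thus keeps part of what it earned while the arm was rising, and this is enough to pay for the arm's entire remaining budget.

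It remains to say how grants are issued. The \emph{small-loss version} uses $\beta=0$ and runs in epochs with $v=K,4K,16K,\dots$. Each epoch starts afresh, and every arm receives the grant $(v,\sqrt{Kv})$. Step 3 subtracts the larger amount $6\,\hd_t(I_t)$. An arm whose grant is exhausted is removed for the rest of the epoch, and the epoch ends when no arm is left.

\begin{theorem}\label{thm:first}
Suppose that $m_t=0$ and $a_t\le\min_i\ell_t(i)$ for all $t$. The small-loss version satisfies, for every arm $i$,
\[
R_i\le30\sqrt{K\,\E\sum_{t=1}^T\big(\ell_t(i)-a_t\big)}+6K\,.
\]
In particular, with no side information, $R\le30\sqrt{KL^*}+6K$, where $L^*=\min_i\E\sum_t\ell_t(i)$.
\end{theorem}

The algorithm knows neither $L^*$ nor $T$. Both terms are necessary, even if the adversary is oblivious and a bound $L^*\le L$ is given, as long as $T\ge\max\{K,L\}$. Indeed, for $L\ge K$, the lower bound of \cite{ACFS} on $\lfloor L\rfloor$ rounds, followed by zero losses, gives $c\sqrt{KL}$. A random arm with loss $0$, hidden among arms with loss $1$, gives $(K-1)/2$.

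The \emph{profile version} never removes an arm. Every arm starts with the grant $(K,K)$. When an arm exhausts a grant of scale $v/4$, it receives the grant $(v,\sqrt{nv})$, where $n$ is the number of arms that have reached scale $v$ so far, itself included.

\begin{theorem}\label{thm:profile}
If all residuals are nonnegative, the profile version with $\beta=0$ satisfies
\[
R\le640\,\E\Lambda(V)+7K\,.
\]
For residuals of either sign, the profile version with $\beta=4$ satisfies the same bound with an extra term $4K\log(10+4T/K)$.
\end{theorem}

The next two corollaries apply this to the two settings of \cite{CS}, with an oblivious adversary.

\begin{corollary}
If $a_t$ is the loss of some unspecified arm and $\eps_t=\max_{i,j}|\ell_t(i)-\ell_t(j)|$, then the regret is $O\big(\sqrt{K\sum_t\eps_t^2}+K\log(2T)\big)$. The values $\eps_t$ need not be known.
\end{corollary}

\begin{corollary}\label{cor:int}
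Suppose the learner is told in advance that $\ell_t(i)\in[m_t(i),m_t(i)+\eps_t(i)]\subseteq[0,1]$. Call arm $i$ good in round $t$ if $m_t(i)\le u_t:=\min_j(m_t(j)+\eps_t(j))$. Then regret $O(\Lambda(E)+K)$ is achievable, where $E_i=\sum_{t:\,i\text{ is good}}\eps_t(i)^2$.
\end{corollary}

Corollary~\ref{cor:int} uses a substitution from \cite{CS}. Replace both the loss and the estimate of each bad arm by $u_t$, and play the arm attaining $u_t$ in its place. This overstates the learner's loss and understates the comparator's.

\subsection{Related work}

First-order bandit bounds with a factor $\sqrt{\log K}$ appear in \cite{AAGO,PL}, and with a factor $\sqrt{\log T}$ in \cite{FLLST}. A lower bound of order $\sqrt{KL^*}$ is in \cite{GL}, and feedback graphs are treated in \cite{ZZLM}. Bubeck, Cohen and Li \cite{BCL} proved the Euclidean bound for signed losses with an additive $K\log T$. Thm.~\ref{thm:profile} recovers it up to a constant, and the term $\beta/x_i$ in \eqref{eq:weight} is their log-barrier device. Wei and Luo \cite{WL} give bounds in terms of the deviations of the best arm alone, which are not comparable to ours. The effective range and similarities between arms are studied with several observations per round in \cite{TS,ERCMG}.

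The record factor acts like an increasing learning rate, a technique familiar from \cite{ALNS}. There the rate increases when a probability reaches a new low, whereas here it increases when a weight reaches a new high. Our potential is a function of a path and its running extremum, in the style of Az\'ema and Yor \cite{AY}.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
The following statements hold for every learner.
\begin{enumerate}
\item[(a)] Let $T\ge U_1\ge\dots\ge U_K\ge0$. There is a nonoblivious adversary with $m_t=0$ and $a_t=\frac12$ such that $V_{(k)}\le U_k$ for all $k$ surely, and $R\ge c\Lambda(U)-CK$.
\item[(b)] Let $Q\ge K^3$ and $T\ge KQ$. There is a nonoblivious adversary, giving no side information, such that $\E\sum_t\|\ell_t\|^2\le Q$ and $R\ge c\sqrt{Q\log K}$.
\end{enumerate}
\end{theorem}

By (a), any symmetric nondecreasing function of the profile that bounds the regret against nonoblivious adversaries is at least $c\Lambda-CK$. By (b), the Euclidean bound of Exp3 is optimal against them, including its logarithm.

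The construction runs the usual lower bound on shrinking sets of arms, with the same hidden good arm throughout. The adversary withdraws this arm's advantage whenever the learner has gathered a constant amount of evidence about it. It then chooses the next set so as to erase this evidence exactly.

\section{Sparse losses and gains}\label{sec:sparse}

Let $1\le s\le K/2$ be an integer, and suppose there is no side information. The losses are \emph{$s$-sparse} if $\sum_i\ell_t(i)\le s$ for all $t$. The gains $g_t(i)=1-\ell_t(i)$ are $s$-sparse if $\sum_ig_t(i)\le s$ for all $t$. Our lower bounds use binary vectors, so the rates are the same if sparsity is defined by counting nonzero entries.

For losses, the minimax regret was known to lie between $\sqrt{sT}$ and $\sqrt{sT\log(K/s)}$ \cite{KP}. For gains, \cite{BCL} gives the upper bound $\sqrt{sT\log K}+K\log T$.

\begin{theorem}\label{thm:sparse}
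For every $K$ and $s$, and all sufficiently large $T$, the minimax regret is within universal constant factors of the following.
\[
\begin{array}{l|cc}
&\text{oblivious}&\text{nonoblivious}\\ \hline
s\text{-sparse losses}&\sqrt{sT}&\sqrt{sT}\\
s\text{-sparse gains}&\sqrt{sT}&\sqrt{sT\log(K/s)}
\end{array}
\]
For losses, the minimax regret is $\Theta(\min\{sT/K,\sqrt{sT}\})$ for all $T\ge K/s$. For nonoblivious gains, $T\ge K^3$ suffices.
\end{theorem}

The main work is the upper bound for oblivious gains, since its proof has to fail against nonoblivious adversaries. Given a baseline strategy, we start a \emph{challenger} on a random arm at a random time, and keep it for as long as it stays ahead of the baseline. If some arm beats the baseline by $X$, then the starting points from which a challenger on that arm never falls behind have total measure proportional to $X$. An oblivious adversary cannot tell which starting point was drawn.

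Challengers compete for observations, so we pause all but one of them. The rounds in which this can happen are rare, and we hand them to a fresh copy of a minimax learner. This gives an inequality $f\le f/2+C$ for the leading constant $f$. The argument is asymptotic, and we make no claim about the efficiency of the resulting learner.

The challengers are a randomized form of Page's CUSUM statistic \cite{Page}. Obliviousness is used in a related way in memory-bounded prediction \cite{PZ}, and it is known to matter for path-length bounds \cite{BLLW}. We do not know whether $\Lambda(V)$ can be replaced by $\sqrt{\sum_iV_i}$ for all oblivious sequences.

\subsection{Smooth losses}

Suppose $\ell_t^\top L_t\ell_t\le C_t^2$, where $L_t$ is the Laplacian of a connected graph on the arms, with second-smallest eigenvalue $\lambda_2(L_t)$. The erratum of \cite{CS} withdraws a regret bound in terms of $C_t^2/\lambda_2(L_t)$, and asks whether such a bound holds in a similar setting. The answer depends on how the anchor is chosen.

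\begin{theorem}\label{thm:smooth}
Let the adversary be oblivious.
\begin{enumerate}
\item[(a)] If $T\ge CK^2$, every learner has regret at least $c\sqrt{KT}$ on some sequence with $a_t=\min_i\ell_t(i)$ and $C_t^2/\lambda_2(L_t)\le2$ for all $t$.
\item[(b)] If $a_t$ is the loss of an independent uniformly random arm, whose identity need not be revealed, the profile version with $\beta=4$ has regret
$O\big(\sqrt{(\log K)\sum_tC_t^2/\lambda_2(L_t)}+K\log(2T)\big)$.
\end{enumerate}
\end{theorem}

Thus no algorithm attains the withdrawn bound, but a random anchor restores it up to an additive term. Part (b) could also be derived from \cite{BCL}.

\begin{thebibliography}{99}\small
\bibitem{ALNS} A.~Agarwal, H.~Luo, B.~Neyshabur, and R.~Schapire. Corralling a band of bandit algorithms. COLT, 2017.
\bibitem{AAGO} C.~Allenberg, P.~Auer, L.~Gy\"orfi, and G.~Ottucs\'ak. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT, 2006.
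\bibitem{AB} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem{AY} J.~Az\'ema and M.~Yor. Une solution simple au probl\`eme de Skorokhod. \emph{S\'eminaire de Probabilit\'es XIII}, 1979.
\bibitem{BCL} S.~Bubeck, M.~Cohen, and Y.~Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.
\bibitem{BLLW} S.~Bubeck, Y.~Li, H.~Luo, and C.-Y.~Wei. Improved path-length regret bounds for bandits. COLT, 2019.
\bibitem{CS} N.~Cesa-Bianchi and O.~Shamir. Bandit regret scaling with the effective loss range. arXiv:1705.05091, version with erratum.
\bibitem{ERCMG} K.~Eldowa, T.~Rahier, A.~Cablant, P.~Mertikopoulos, and P.~Gaillard. Leveraging similarities in multi-armed bandits. arXiv:2606.23414, 2026.
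\bibitem{FLLST} D.~Foster, Z.~Li, T.~Lykouris, K.~Sridharan, and \'E.~Tardos. Learning in games: Robustness of fast convergence. NIPS, 2016.
\bibitem{GL} S.~Gerchinovitz and T.~Lattimore. Refined lower bounds for adversarial bandits. NIPS, 2016.
\bibitem{KP} J.~Kwon and V.~Perchet. Gains and losses are fundamentally different in regret minimization: The sparse case. \emph{JMLR}, 17, 2016.
\bibitem{Page} E.~S.~Page. Continuous inspection schemes. \emph{Biometrika}, 41, 1954.
\bibitem{PZ} B.~Peng and F.~Zhang. Online prediction in sub-linear space. SODA, 2023.
\bibitem{PL} R.~Pogodin and T.~Lattimore. On first-order bounds, variance and gap-dependent bounds for adversarial bandits. UAI, 2019.
\bibitem{TS} T.~S.~Thune and Y.~Seldin. Adaptation to easy data in prediction with limited advice. NeurIPS, 2018.
\bibitem{WL} C.-Y.~Wei and H.~Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
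\bibitem{ZZLM} M.~Zhang, Y.~Zhang, H.~Luo, and P.~Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.
\end{thebibliography}

\appendix

\section{Proof of Thm.~\ref{thm:first}}

Both versions of the algorithm are analyzed through the potentials
\[
\Psi_i=\frac{v_iy_i}{2x_i^2}+\frac{b_i}{2y_i}-\beta\log x_i\,.
\]

\begin{lemma}\label{lem:pot}
Suppose that the residuals are nonnegative or that $\beta=4$. Then the gaps stay positive. If no grant is exhausted in round $t$, the round increases $\sum_i\Psi_i$ by at most
\[
\theta_t-\langle p_t,m_t\rangle-d_t(I_t)\,.
\]
In every round, steps 1 and 2 alone increase it by at most this amount plus $1$.
\end{lemma}

\begin{proof}
Fix an arm with state $(x,y,v,b)$, where $0<y\le x$ and $0\le b\le v$. Let $\omega(z)$ and $\phi(z)$ be its weight and potential after a move that takes its gap to $z>0$. For $z>y$ we have $-\phi'(z)=\omega(z)$. For $z<y$ we have $\phi(z)=\frac{v+b}{2z}-\beta\log z$, and so $-\phi'(z)\le v/z^2+\beta/z=\omega(z)$. Since $x\ge y$,
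\begin{equation}\label{eq:int}
\phi(z)-\phi(x)\le\int_z^x\omega(\zeta)\,d\zeta\qquad\text{for all }z>0\,.
\end{equation}
The function $\omega$ is decreasing, so the integral is at most $(x-z)\omega(z)$. In step 1 this equals $p_t(i)(\theta_t-m_t(i))$. Summing over arms gives $\theta_t-\langle p_t,m_t\rangle$.

For step 2, let $(x,y,v,b)$ be the state of arm $I_t$ after step 1. Put $p=\omega(x)$, $d=d_t(I_t)$ and $z=x+d/p$. If $\beta=4$ then $px\ge4$, so under either assumption $z\ge3x/4$. The function $\zeta^3\omega(\zeta)=v\min\{y,\zeta\}+\beta\zeta^2$ is nondecreasing, so $\omega(\zeta)$ lies between $p$ and $p(x/\zeta)^3$. Hence $|\omega(\zeta)-p|\le6p|\zeta-x|/x$ for all $\zeta\ge3x/4$. The integral in \eqref{eq:int} therefore equals $-d+e$, where
\[
e\le\frac{3d^2}{px}\,.
\]
We also have $e\le1$. Indeed, if $d\ge0$ the integral is nonpositive and $e\le d$, while if $\beta=4$ then $e\le3/4$. Finally, step 3 lowers the potential by at least $3d^2/(py')$, where $y'\le x$ is the new record. This is at least $e$.
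\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:first}]
Consider an epoch with scale $v$, possibly unfinished, and let $r=\sqrt{Kv}\ge K$. Let $A$, $\Theta$ and $\widehat D_i$ be the sums of $d_t(I_t)$, $\theta_t$ and $\hd_t(i)$ over the epoch. The total potential starts at $Kv/r=r$. Potentials are nonnegative, so removing an arm can only lower the total. At most $K$ arms are removed, and Lemma~\ref{lem:pot} gives
\[
A\le\Theta+r+K\le\Theta+2r\,.
\]
Let $j$ be any arm present at the start of the epoch's last round. After step 1 of that round its gap is positive and its budget is nonnegative. Hence $\Theta\le r+\min\{\widehat D_j,v/6\}$. Every removed arm $i$ has $\widehat D_i>v/6$. It follows that $A\le\widehat D_i+3\sqrt{Kv}$ for \emph{every} arm $i$.

Let $\bar v$ be the scale of the last epoch. Summing over epochs,
\[
\sum_td_t(I_t)\le\sum_t\hd_t(i)+6\sqrt{K\bar v}\,.
\]
Either $\bar v=K$, or arm $i$ was removed in the epoch of scale $\bar v/4$. Thus $\bar v\le\max\{K,\,24\sum_t\hd_t(i)\}$. Now take expectations, using $\E\hd_t(i)\le\E d_t(i)$, Jensen's inequality and $6\sqrt{24}<30$.
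\end{proof}

\section{Proof of Thm.~\ref{thm:profile}}

Write $w_k=4^kK$, and let $n_k$ be the number of arms that ever reach scale $w_k$.

\paragraph{A pathwise bound.}
Define
\[
A=\sum_t\big(\langle p_t,m_t\rangle+d_t(I_t)\big)\,,\qquad B_i=\sum_t\big(m_t(i)+\hd_t(i)\big)\,,\qquad\Theta=\sum_t\theta_t\,.
\]
Then $\E[A-B_i]=R_i$. Each potential starts at $1-\beta\log K$, and is always at least $-\beta\log x_i$ while the budget is nonnegative. A new grant $(v,r)$ raises it by at most $v/r$ over its value after step 2. Counting the extra $1$ in Lemma~\ref{lem:pot}, the $n$-th grant of scale $w_k$, for $k\ge1$, costs at most $1+\sqrt{w_k/n}\le2\sqrt{w_k/n}$. If $x_j$ denotes the final gap of arm $j$, we obtain
\[
A\le\Theta+K+4\sum_{k\ge1}\sqrt{w_kn_k}+\beta\sum_j\log(x_j/K)\,.
\]
Adding up the moves and grants of arm $i$ gives $x_i\le B_i-\Theta+K+\sum_{k\ge1}\sqrt{w_kn_k}$. With $\bar x=\frac1K\sum_jx_j$, it follows that
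\begin{equation}\label{eq:path}
A-B_i+x_i\le Z+\beta K\log(\bar x/K)\,,\qquad\text{where } Z=2K+5\sum_{k\ge1}\sqrt{w_kn_k}\,.
\end{equation}

\paragraph{Bounding $\E Z$.}
We use a standard inequality of Lenglart type. Let $\xi_t\ge0$ be adapted random variables, and let $S_t$ be the sum of the conditional means of $\xi_1,\dots,\xi_t$. With the convention $0/0=0$,
\[
2\sqrt{\textstyle\sum_t\xi_t}\le\sqrt{S_T}+\sum_t\xi_t/\sqrt{S_t}\,.
\]
Since $S_t$ is predictable and $\sum_t(S_t-S_{t-1})/\sqrt{S_t}\le2\sqrt{S_T}$, we get $\E\sqrt{\sum_t\xi_t}\le\frac32\E\sqrt{S_T}$.

Fix $k\ge0$. Let $\xi_t$ be the sum of $d_t(i)\hd_t(i)$ over the arms $i$ that start round $t$ with scale $w_k$ and satisfy $\sum_{t'\le t}d_{t'}(i)^2\le w_k/256$. Take conditional means given everything that precedes the draw of $I_t$. Then $S_T\le w_kn_k/256$.

Let $N(\sigma)$ be the number of arms with $V_i>\sigma^2$, and put $\sigma_k=\sqrt{w_k}/16$. An arm with $V_i\le\sigma_k^2$ that reaches scale $w_{k+1}$ contributes more than $w_k/6$ to $\sum_t\xi_t$. Therefore $n_{k+1}\le N(\sigma_k)+6\sum_t\xi_t/w_k$. For $z_k=\E\sqrt{w_kn_k}$ this yields
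\[
z_{k+1}\le32\,\E\big[\sigma_k\sqrt{N(\sigma_k)}\big]+\frac{3\sqrt6}{16}\,z_k\le32\,\E\big[\sigma_k\sqrt{N(\sigma_k)}\big]+\frac{z_k}2\,.
\]
Since $N$ is nonincreasing and $\sigma_{k+1}=2\sigma_k$,
\[
\sum_{k\ge0}\sigma_k\sqrt{N(\sigma_k)}\le2\int_0^\infty\!\sqrt{N(\sigma)}\,d\sigma=2\sum_{k=1}^K\big(\sqrt k-\sqrt{k-1}\big)\sqrt{V_{(k)}}\le2\Lambda(V)\,.
\]
We have $z_0=K$, and $z_k=0$ for $k>T$. Summing the recursion gives $\sum_{k\ge1}z_k\le K+128\,\E\Lambda(V)$. Hence $\E Z\le7K+640\,\E\Lambda(V)$. For $\beta=0$ the theorem now follows from \eqref{eq:path} and $x_i>0$.

\paragraph{The barrier term.}
Let $\beta=4$. We may assume $\E Z\le T$, since $|R_i|\le T$. Average \eqref{eq:path} over $i$ and use $4\log u\le u/2+5$. This gives
\[
\bar x\le2Z+\frac2K\sum_i(B_i-A)+10K\,,
\]
so $\E\bar x\le4T+10K$. Taking expectations in \eqref{eq:path} and applying Jensen's inequality completes the proof.\qed

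\section{Proof of Thm.~\ref{thm:lower}}

We describe a family of adversaries that play in phases. A phase has a set $S$ of $n\ge2$ arms, a length $T'$ and a rate $\rho\in(0,1]$, with $u:=\rho T'\ge n$. Each set lies inside the previous one and has at most an eighth of its size. The first set is fixed, and a hidden arm $i^*$ is drawn uniformly from it. We also fix $z\in\{0,1\}$.

In each round, a random subset of $S$ is \emph{active}. It is drawn independently of everything else, and contains each arm of $S$ with probability $\rho$. Let $\Delta=\frac1{16}\sqrt{n/u}$. The losses are as follows.
\begin{itemize}
\item Active arms have independent Bernoulli losses with mean $\frac12$. The exception is $i^*$, whose mean is $\frac12-\Delta$ unless it is \emph{frozen}.
\item Inactive arms of $S$ have loss $z$.
\item Arms outside $S$ have a constant loss, which is at least $\rho/2+(1-\rho)z$.
\end{itemize}
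To define freezing, give each $i\in S$ a score $\mathcal L(i)$, equal to $1$ at the start of the phase. When the learner plays an active unfrozen arm, its score is multiplied by $1+2\Delta$ if the loss is $0$, and by $1-2\Delta$ if the loss is $1$. An arm is frozen for the rest of the phase once its score leaves $[\frac12,2]$.

\begin{lemma}\label{lem:phases}
The adversary can choose the successive sets, all containing $i^*$, so that every learner satisfies
\[
\E\sum_t\big(\ell_t(I_t)-\ell_t(i^*)\big)\ge\frac1{128}\sum_{\text{phases}}\sqrt{nu}\,.
\]
\end{lemma}

\begin{proof}
Fix the learner's random bits. Reveal $S$ to the learner at the start of each phase, and the active set after each round. We maintain the invariant that, given the learner's view at the start of a phase, $i^*$ is uniform on $S$.

Condition on this view. Let $P_i$ be the law of the learner's view during the phase when $i^*=i$, and let $P_0$ be its law when no arm is biased. At any time, $dP_i/dP_0$ is the current score $\mathcal L(i)$.

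Under $P_0$ the scores are martingales, and each update has square at most $16\Delta^2$. The expected total number of updates is at most $u$. A frozen arm has $|\mathcal L(i)-1|\ge\frac12$, so the expected number of frozen arms is at most $64\Delta^2u=n/4$. The expected regret against $i^*$ in round $t$ is therefore at least
\[
\frac{\rho\Delta}{n}\sum_{i\in S}P_i(i\text{ unfrozen},\,I_t\ne i)
\ge\frac{\rho\Delta}{2n}\sum_{i\in S}P_0(i\text{ unfrozen},\,I_t\ne i)
\ge\frac{\rho\Delta}{2n}\Big(\frac{3n}4-1\Big)\ge\frac{\rho\Delta}8\,.
\]
Over the phase this sums to $\sqrt{nu}/128$.

Since $\Delta\le\frac1{16}$, the final scores lie in $[\frac7{16},\frac94]$. The posterior $q$ of $i^*$ is proportional to them, so $q(i)\le8/n\le1/n'$, where $n'$ is the size of the next set. The vector $n'q$ has entries in $[0,1]$ that sum to $n'$. It is thus the vector of marginals of some distribution $\mu$ on the $n'$-subsets of $S$. The adversary draws the next set $S'$ from $\mu$, conditioned on $i^*\in S'$. The new posterior of $i\in S'$ is proportional to $q(i)\mu(S')/(n'q(i))$, which does not depend on $i$. This restores the invariant.
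\end{proof}

By averaging, the bound of the lemma holds for some fixed value of $i^*$, and so it is a lower bound on $R$.

\paragraph{Part (a).}
Let $n_j=2\cdot8^j$ for $j=0,\dots,J-1$, where $J$ is maximal with $n_{J-1}\le K$. Put $h_j=U_{n_j}-U_{8n_j}$, with $U_k=0$ for $k>K$. Run phases of size $n_j$ and length $\lfloor h_j\rfloor$ in decreasing order of $j$, skipping those with $h_j<n_j$. Take $\rho=1$, and use loss $\frac12$ outside $S$ and in all remaining rounds.

Let $k\le n_{J-1}$, and let $j$ be the smallest index with $k\le n_j$. Fewer than $k$ arms belong to the sets of index below $j$, so $V_{(k)}\le\sum_{j'\ge j}h_{j'}=U_{n_j}\le U_k$. For larger $k$ we have $V_{(k)}=0$.

Lemma~\ref{lem:phases} gives regret at least $\frac1{128}\sum_j(\sqrt{n_jh_j}-n_j)$, and $\sum_jn_j\le2K$. Moreover,
\[
\sum_{k\ge2}\sqrt{U_k/k}\le6\sum_j\sqrt{n_jU_{n_j}}\le6\sum_j\sqrt{n_j}\sum_{j'\ge j}\sqrt{h_{j'}}\le12\sum_j\sqrt{n_jh_j}\,.
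\]
For the term $k=1$ we use a second adversary. It gives one arm fair coin losses for $\lfloor U_1\rfloor$ rounds, and sets all other losses to $\frac12$. Any learner has expected loss $T/2$, while the best arm in hindsight has expected loss at most $T/2-c\sqrt{\lfloor U_1\rfloor}$. Fixing the coins gives regret $c\sqrt{\lfloor U_1\rfloor}$. The better of the two adversaries proves (a).

\paragraph{Part (b).}
Use the same sizes, with $z=0$, $\rho=1/K$ and lengths $Ku_j$, where $u_j=\lfloor Q/(Jn_j)\rfloor\ge n_j$. Use loss $1/(2K)$ outside $S$, and zero losses after the last phase. Then $\E\sum_t\|\ell_t\|^2\le\sum_j(n_ju_j/2+u_j/4)\le Q$. The regret is at least $c\sqrt{QJ}$, and $J\ge c\log K$.\qed

\section{Proof of Thm.~\ref{thm:sparse}}

\subsection{Sparse losses, nonoblivious gains, and the oblivious lower bounds}

For sparse losses we have $L^*\le sT/K$, so Thm.~\ref{thm:first} gives regret $30\sqrt{sT}+6K$. This is at most $36\sqrt{sT}$ when $sT\ge K^2$. Otherwise, uniform play has regret at most $sT/K\le\sqrt{sT}$.

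For sparse gains take $a_t=1$. Then $V_i\le T$ and $\sum_iV_i\le sT$. Split the sum \eqref{eq:lambda} at $k=s$ and apply Cauchy--Schwarz to the second part. This gives $\Lambda(V)\le2\sqrt{sT}+\sqrt{sT\log(K/s)}$, and Thm.~\ref{thm:profile} yields the nonoblivious upper bound.

For the matching lower bound, apply Lemma~\ref{lem:phases} with all sizes $n=2s\cdot8^j\le K$. There are $J\ge c\log(K/s)$ of them. Each phase has length $\lfloor T/J\rfloor$, and the active set is a uniform $s$-subset of $S$. All other losses equal $1$. Then $nu=s\lfloor T/J\rfloor\ge n^2$ for $T\ge K^3$, and the regret is at least $c\sqrt{sTJ}$.

For the oblivious lower bounds we use the following fact from the proof of \cite[Thm.~5.1]{ACFS}. For every $n\ge1$ there is $\Delta>0$ such that, if all losses are independent Bernoulli with mean $\frac12$, except for a uniformly random arm $i^*$ with mean $\frac12-\Delta$, then every learner has
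\[
\Delta\,\E\big|\{t\le n:I_t\ne i^*\}\big|\ge c\min\{n,\sqrt{Kn}\}\,.
\]
Take $n=\lfloor sT/K\rfloor$. In each round, give these losses to a uniformly random active set of $s$ arms. Give the other arms loss $0$ for sparse losses, or loss $1$ for sparse gains.

The expected regret against $i^*$ is $\Delta$ times the expected number of rounds in which $I_t$ is active and differs from $i^*$. The events ``$I_t$ is active'' are independent with probability $s/K$, whatever the learner does. With probability at least $\frac12$, at least $n$ of them occur. Conditioning on these events and applying the fact to the first $n$ such rounds gives regret $c\min\{sT/K,\sqrt{sT}\}$.

\subsection{Oblivious gains when the contenders are known}

Fix $K$ and $s$. From here on, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$. They may depend on $K$ and $s$, but not on the gains, and $C$ remains universal.

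Let $\mathcal R(n)$ be the minimax regret for $n$ rounds of oblivious $s$-sparse gains. Define
\[
f=1+\limsup_{n\to\infty}\frac{\mathcal R(n)}{\sqrt{sn}}\,,\qquad W=\sqrt{sT}\,,\qquad F=fW\,.
\]
The nonoblivious upper bound shows that $f$ is finite. We must show that $f\le C$. A guarantee for a given horizon also holds for shorter sequences, by padding with zero gains. So the doubling trick gives a learner $\mathcal A$ whose regret on any fixed sequence of any length $n\le T$ is at most $4f\sqrt{sn}+O(\log T)$. Write $G_t(i)=\sum_{r\le t}g_r(i)$.

\begin{lemma}\label{lem:core}
Suppose that sets $A_1\supseteq\dots\supseteq A_T\ne\emptyset$ are fixed in advance, that $A_t$ is revealed before round $t$, and that $G_t(i)\ge\max_jG_t(j)-2T^{0.9}$ for all $i\in A_t$. Then some learner has regret at most $F/2+CW+o(\sqrt T)$ against every $i^*\in A_T$.
\end{lemma}

\begin{proof}
Define the universal constants
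\[
\delta=\frac1{28}\,,\qquad M=1+\frac4{\delta^2}\,,\qquad J=\Big\lceil\frac{2M}{\delta^2}\Big\rceil\,,\qquad\gamma=\frac{\delta^2}{3J}\,,\qquad\kappa=1-2\delta^2\,.
\]
Let $\lambda=\delta F/T$, $N=\lceil KT/W\rceil$ and $\nu=N/(KT)\in[1/W,2/W]$. Take $T$ large enough that $\lambda\le1$ and $N\le T$.

Let $\psi_t(i)$ equal $i$ if $i\in A_t$, and $\min A_t$ otherwise. The sequence $\psi_1(i),\dots,\psi_T(i)$ has at most $K$ constant segments, and each ends with its arm within $2T^{0.9}$ of the lead. Summing over the segments,
\begin{equation}\label{eq:probe}
\sum_tg_t(\psi_t(i))\ge\max_jG_T(j)-2KT^{0.9}\,.
\end{equation}

\emph{Labels.} Each round gets an independent random label. The label is \emph{base} with probability $\delta^2$ and \emph{main} with probability $\kappa$. For each stage $j=1,\dots,J$ there are three further labels, called \emph{reference}, \emph{challenge} and \emph{spare}, each with probability $\gamma$.

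We construct arms $B_t^0,\dots,B_t^J$, all determined before the label of round $t$ is drawn. Put
\[
X_j=\E\sum_t\big(g_t(i^*)-g_t(B_t^j)\big)\,.
\]
A copy of $\mathcal A$ plays the base rounds, and $B_t^0$ is the arm it would play next. Given the labels, this copy faces a fixed sequence. So the regret in the base rounds is
\begin{equation}\label{eq:base}
\delta^2X_0\le4\delta F+O(\log T)\,.
\end{equation}

\emph{Stage $j$.} Write $B_t=B_t^{j-1}$. The stage has $N$ challengers. Challenger $n$ has an independent seed $(t_n,i_n,u_n)$, uniform on $\{1,\dots,T\}\times\{1,\dots,K\}\times[0,1]$. We define by induction on $n$ when it is \emph{awake}. Call round $t$ \emph{free for $n$} if no challenger $n'<n$ is awake in it. Using the labels of stage $j$, let
\[
e_t^n(i)=\one_{t\text{ free for }n}\big(g_t(i)\one_{t\text{ challenge}}-g_t(B_t)\one_{t\text{ reference}}-\gamma\lambda\big)\in[-2,1]\,.
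\]
The \emph{height} of challenger $n$ after round $t\ge t_n$ is $\sum_{r=t_n}^te_r^n(i_n)-u_n$. The challenger is first awake in round $t_n$. It is awake in round $t>t_n$ if and only if $i_n\in A_{t_n}$ and all its previous heights are positive. We call $\psi_{t_n}(i_n)$ its \emph{probe}.

If the lowest-indexed awake challenger in round $t$ is $n$, and $t>t_n$, set $B_t^j=i_n$. Let $H$ be the number of such rounds. In all other rounds set $B_t^j=B_t$. The learner plays as follows.
\begin{itemize}
\item In a reference round, it plays $B_t$.
\item In a challenge round, it plays the probe of $n$ if $t=t_n$ and $t$ is free for $n$. If there is no such $n$, it plays $B_t^j$.
\item In a spare round, it plays the probe of the first $n$ such that $t=t_n$ and $t$ is not free for $n$. If there is no such $n$, it plays $B_t$.
\end{itemize}
The first two rules reveal everything needed to decide who is awake. The third serves only to make the cost of the probes independent of which rounds are free.

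\emph{The progress of a stage.} Let $P_j=X_{j-1}-X_j$. Let $\pi_n$ be the sum of $e_t^n(i_n)$ over the rounds $t>t_n$ in which challenger $n$ is awake. Each label is independent of the seeds and of the past, so
\begin{equation}\label{eq:pi}
\sum_n\E\pi_n=\gamma\,(P_j-\lambda\,\E H)\,.
\end{equation}

Since the gains are fixed in advance, the whole array $(e_t^n(i))_{t,i}$ is independent of the seed of challenger $n$. Say that the challenger is \emph{born} if $i_n\in A_{t_n}$ and its first height is positive. This has probability at most $\E(e^n_{t_n}(i_n))_+\le\gamma s/K$. If it is not born then $\pi_n=0$. If it is born, its first height is at most $1$, and its height after its last awake round is at least $-2$. Thus
\[
\pi_n\ge-3\cdot\one_{\text{born}}+(\text{height after round }T)\cdot\one_{\text{born, all heights positive}}\,.
\]

Condition on the array, and let $Y_t^n=\sum_{r\le t}e_r^n(i^*)$. For each level $y\in[0,Y_T^n)$, let $t$ be the last round with $Y_{t-1}^n\le y$. Then $y-Y_{t-1}^n\in[0,1)$. With the seed $(t,i^*,y-Y_{t-1}^n)$, the challenger is born, all its heights are positive, and its last height is $Y_T^n-y$. This map from levels to seeds is injective and is piecewise a translation. Integrating over $y$,
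\[
\E\pi_n\ge-\frac{3\gamma s}K+\frac{\E(Y_T^n)_+^2}{2KT}\,.
\]
Combining this with \eqref{eq:pi} and $3Ns/K=3\nu W^2\le6W$, we get
\begin{equation}\label{eq:progress}
P_j+6W\ge\lambda\,\E H+\frac1{\gamma N}\sum_n\frac\nu2\,\E(Y_T^n)_+^2\,.
\end{equation}
In particular $P_j\ge-6W$, and hence
\begin{equation}\label{eq:mono}
X_j\le X_0+6JW\qquad\text{for all }j\le J\,.
\end{equation}

Let $X_{j,n}$ be the expected sum of $g_t(i^*)-g_t(B_t)$ over the rounds that are free for $n$. Then $\E Y_T^n\ge\gamma(X_{j,n}-\delta F)$. Also, $\frac\nu2y_+^2\ge y-\frac1{2\nu}\ge y-W/2$ for all $y$. So \eqref{eq:progress} gives
\begin{equation}\label{eq:free}
\frac1N\sum_nX_{j,n}\le(P_j+6W)+\delta F+\frac W{2\gamma}\,,\qquad\lambda\,\E H\le P_j+6W\,.
\end{equation}

\emph{Regret in the rounds of the stages.} Consider the two arms that stage $j$ would play in round $t$ under the challenge and spare labels. If $t$ is no challenger's first round, they are $B_t^j$ and $B_t$. If $t=t_n$ for exactly one $n$, they are $B_t^j$ and the probe of $n$, in some order. The expected number of challengers that share their first round is $O(N^2/T)=O(1)$.

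The seeds of stage $j$ are independent of the sequence $(B_t)$. By \eqref{eq:probe}, replacing $B_{t_n}$ by the probe of $n$ therefore costs at most $(2KT^{0.9}-X_{j-1})/T$ in expectation. The three labels of stage $j$ contribute regret at most
\[
\gamma\big(X_j+(2-N/T)X_{j-1}\big)+O(T^{0.4})\,.
\]
By \eqref{eq:base} and \eqref{eq:mono}, all stages together contribute at most $4\delta F+CW+o(\sqrt T)$.

\emph{Regret in the main rounds.} For a pair $(j,n)$, define a rule for the main rounds as follows. If round $t$ is free for challenger $n$ of stage $j$, play $B_t^{j-1}$. Otherwise, let a fresh copy of $\mathcal A$ play. This copy receives at most $H+N$ rounds. No stage uses feedback from main rounds, so these rounds are independent of the copy's randomness, and its guarantee applies. The regret of the rule is at most
\[
\kappa X_{j,n}+4F\sqrt{\E H/T}+O(T^{1/4})\le\kappa X_{j,n}+\delta F+\frac4{\delta^2}\lambda\,\E H+O(T^{1/4})\,.
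\]
The right-hand sides in \eqref{eq:free} are nonnegative, and $\sum_jP_j=X_0-X_J$. So for a uniformly random pair $(j,n)$, the regret of the rule is at most
\[
2\delta F+\frac MJ(X_0-X_J)+CW+o(\sqrt T)\,.
\]
With probability $1-\delta^2$, the learner uses this random rule. With probability $\delta^2$, it instead plays $B_t^J$ in all main rounds, which has regret $\kappa X_J$. Since $\delta^2\kappa\ge M/J$, the total coefficient of $X_J$ is nonnegative, and we may substitute \eqref{eq:mono}. The main rounds thus contribute at most
\[
\delta^2\kappa X_0+2\delta F+CW+o(\sqrt T)\le6\delta F+CW+o(\sqrt T)\,.
\]
Adding the base, stage and main rounds gives $14\delta F+CW+o(\sqrt T)$, and $14\delta=\frac12$.
\end{proof}

\subsection{Finding the contenders}

Make each round a \emph{survey} round independently with probability $T^{-0.55}$, and play a uniformly random arm in it. Let $\widehat G_t$ be the resulting importance-weighted estimate of $G_t$. Its increments are at most $KT^{0.55}$, and its variance is at most $KT^{1.55}$ in each coordinate. By Bernstein's inequality and a union bound, with probability $1-O(1/T)$ there are at most $2T^{0.45}$ survey rounds, and $|\widehat G_t(i)-G_t(i)|\le T^{0.8}$ for all $t$ and $i$. Condition on any such outcome of the survey. The other outcomes contribute $O(1)$ to the regret.

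Let $A_t$ be the set of arms $i$ with $\widehat G_r(i)>\max_j\widehat G_r(j)-T^{0.9}$ for all $r<t$. Let $\tau$ be the first round $t$ in which some maximizer of $\widehat G_t$ lies outside $A_t$, or $\tau=T$ if there is none. For $t\le\tau$, the set $A_t$ contains the maximizers of $\widehat G_{t-1}$.

Run the learner of Lemma~\ref{lem:core} up to round $\tau$, and Exp3 afterwards. To apply the lemma, replace the gains by zero in survey rounds and after round $\tau$, and keep $A_t=A_\tau$ for $t>\tau$. The survey rounds change all totals by $O(T^{0.45})$, so the hypothesis of the lemma holds for large $T$.

The set $A_\tau$ contains an arm within $2T^{0.8}+1$ of the lead at time $\tau$. Hence this combined learner always has regret $O(T^{0.8})$. If $\tau=T$ and $A_T$ contains a best arm, its regret is at most $F/2+CW+o(\sqrt T)$.

Otherwise, some arm $i\notin A_\tau$ is within $2T^{0.8}$ of the lead at time $\tau$. This arm was at least $T^{0.9}-2T^{0.8}$ behind at some time $r<\tau$. Consider the sequence that plays the leader at time $r$ until round $r$, then arm $i$ until round $\tau$, and then a best arm. It beats the best arm by at least $T^{0.9}-4T^{0.8}\ge T^{0.9}/2$.

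Our final learner runs Exp3.S with probability $T^{-0.05}$, and the combined learner otherwise. Exp3.S has regret $O(\sqrt{T\log T})$ against every arm sequence with at most two switches \cite[Sec.~8]{ACFS}. If some such sequence beats the best arm by $T^{0.9}/2$, the final regret is at most $-T^{0.85}/2+O(T^{0.8})$, which is negative for large $T$. If none does, the case in the previous paragraph cannot occur, and Exp3.S adds only $o(\sqrt T)$. Therefore
\[
\mathcal R(T)\le(f/2+C)\sqrt{sT}+o(\sqrt T)\,.
\]
This gives $f-1\le f/2+C$. Since $f$ is finite, $f\le2C+2$.\qed

\section{Proof of Thm.~\ref{thm:smooth}}

Write $\mathrm{Var}(\ell)=\min_{a}\sum_i(\ell(i)-a)^2$. For a connected graph, $\mathrm{Var}(\ell)\le\ell^\top L\ell/\lambda_2(L)$, with equality for the complete graph.

For (a) we use \cite[Corollary~4]{GL}: if $T\ge CK$, every bandit learner has regret at least $c\sqrt{KT}$ on some sequence whose losses differ by at most $\eps=O(\sqrt{K/T})$ within each round. Given a learner that uses anchors, build an ordinary bandit learner as follows. In each round draw a uniformly random arm $k_t$, treat its loss as $0$, and report the anchor $0$.

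The anchor is the smallest modified loss. On the hard sequence for this ordinary learner, the modified vectors have $\mathrm{Var}\le1+K\eps^2\le2$ when $T\ge CK^2$. The expected regret against each arm on the modified losses is $1-1/K$ times the regret on the original ones. Some fixed choice of $k_1,\dots,k_T$ therefore proves (a), with the complete graph.

For (b), a uniformly random anchor gives $\E\sum_id_t(i)^2=2\,\mathrm{Var}(\ell_t)\le2C_t^2/\lambda_2(L_t)$. Now apply Thm.~\ref{thm:profile}, the inequality $\Lambda(V)\le\sqrt{(1+\log K)\sum_iV_i}$ and Jensen's inequality.\qed

\end{document}
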